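\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ik}{\mathsf{IK4}}
\newcommand{\is}{\mathsf{IS4}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\II}{\mathsf{II}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\simu}{\trianglelefteq}
\newcommand{\simp}{\trianglelefteq^{+}}
\newcommand{\down}{{\downarrow}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\lang}{\mathcal{L}}

\title{The Intuitionistic $\mu$-calculus over $\mathsf{IK4}$ and $\mathsf{IS4}$ is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

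\begin{document}
\maketitle

\begin{abstract}
We prove that validity in the modal $\mu$-calculus is decidable over the birelational models of the transitive intuitionistic modal logics $\ik$ and $\is$.
The result covers the full language, with both modalities and arbitrarily nested fixed-points.
The proof is an effective reduction to $\ik$ without fixed-points, which was recently shown to be decidable.
We also prove that the alternation hierarchy is strict over $\is$-models, although classically it collapses over transitive frames.
Over $\ik$-models, the finite model property fails and the Kozen-style axioms are incomplete.
\end{abstract}

\section{Introduction}
Pacheco~\cite{Pac26} extended constructive and intuitionistic modal logics with least and greatest fixed-point operators.
He gave game semantics and non-wellfounded proof systems for these calculi, and left decidability for future work.
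We settle decidability over the two basic transitive logics of Fischer Servi and Simpson.

\begin{theorem}\label{thm:main}
Validity of $\mu$-sentences over $\ik$-models is decidable. So is their validity over $\is$-models.
\end{theorem}

In these models, two confluence conditions tie the modal relation to the intuitionistic one.
The models are therefore two-dimensional, and tree automata do not apply to them directly.
Even without fixed-points, decidability was open from Simpson's thesis~\cite{Sim94} until recently.
It was obtained for $\is$ by Girlando \emph{et al.}~\cite{GKM23,GKMS26}, and for $\ik$ in~\cite{GKMS26}, by Piazza~\cite{Pia26}, and through the finite model property by Fern\'andez-Duque~\cite{FD26}.
The closest work involving a fixed-point condition concerns the intuitionistic G\"odel--L\"ob logic $\mathsf{IGL}$~\cite{DGM24,AP25}, which amounts to the single hypothesis $\mu X.\Box X$.
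Its decidability is reported in~\cite{FD26}.
For other intuitionistic fixed-point logics, see~\cite{AG25,Zen26}.

Classically, transitivity makes the $\mu$-calculus easy.
Every formula becomes equivalent to an alternation-free one~\cite{AF09,DO09}, and finite models can be selected directly~\cite{BBF21}.
Section~\ref{sec:classical} shows that neither fact holds over $\ik$-models.

\subparagraph*{Our contribution}
Given a sentence $\varphi$, we read its fixed-point subformulas as new propositions.
We compute a formula $\Ax$ without fixed-points such that $\varphi$ is valid iff $\Ax\land\Box\Ax\to\varphi$ is valid under this reading (Theorem~\ref{thm:reduction}).
The proof has three steps.

We first use Kruskal's theorem to divide each model into boundedly many \emph{levels}.
As long as the level does not change, every small finite pattern which could be found ahead can still be found ahead.

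We then describe how to win the evaluation game inside one level.
The worlds left behind by a play are moved to a stage after which their types do not change in that level.
This removes the second dimension: the strategy becomes a tree, which we call a \emph{scheme}, and Rabin's theorem decides whether it exists.

Finally, $\Ax$ says that the necessary schemes exist.
A model of $\Ax$ may evaluate fixed-points incorrectly, but it tells us how to glue the schemes into a true countermodel.
A play changes level only finitely often, so the gluing cannot affect its winner.

We borrow signatures from Streett and Emerson~\cite{SE89}, traces from Niwi\'nski and Walukiewicz~\cite{NW96}, and the selection of final worlds from Fine~\cite{Fin85} (see also~\cite{BBF21,FD26}).
Kruskal's theorem is already central to the results on $\ik$ in~\cite{Pia26,FD26}.

\section{The $\mu$-calculus over $\ik$-models}
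\subsection{Syntax and Kripke Semantics}
The \emph{$\mu$-formulas} are generated by
\[
\varphi := P \mid X \mid \bot \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \varphi\to\varphi \mid \Box\varphi \mid \Diamond\varphi \mid \mu X.\varphi \mid \nu X.\varphi,
\]
where a bound variable occurs only positively in the body of its binder.
A \emph{sentence} has no free variables, and a \emph{modal formula} has no variables at all.
A sentence is \emph{well-named} if no variable has two binders and each occurrence of a variable lies under a modality inside its binder.

\begin{definition}
An \emph{$\ik$-model} is a tuple $\langle W,\preceq,R,V\rangle$ where $\preceq$ is a preorder on $W$, $R$ is transitive, each $V(P)$ is upward closed under $\preceq$, and:
\begin{itemize}
\item if $x\preceq x'$ and $xRy$, then $x'Ry'$ for some $y'\succeq y$ (forward confluence);
\item if $xRy\preceq y'$, then $x'Ry'$ for some $x'\succeq x$ (backward confluence).
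\end{itemize}
It is an \emph{$\is$-model} if $R$ is also reflexive.
\end{definition}

``Successor'' always refers to $R$.
Write $x\sqsubset y$ if $x\preceq x'Ry$ for some $x'$, and $x\sqsubseteq y$ if $x\preceq y$ or $x\sqsubset y$.
By backward confluence, $\sqsubseteq$ is a preorder, and $x\sqsubseteq y\sqsubset z\sqsubseteq u$ implies $x\sqsubset u$.

The propositional connectives have their intuitionistic meaning.
We have $x\models\Box\psi$ iff $y\models\psi$ for all $y\sqsupset x$, and $x\models\Diamond\psi$ iff $y\models\psi$ for some successor $y$ of $x$.
By forward confluence, this agrees with the diamond of~\cite{Pac26}.
The binders $\mu$ and $\nu$ denote least and greatest fixed-points.
We use the following result as a black box.

\begin{theorem}[\cite{GKMS26,Pia26,FD26}]\label{thm:ik4}
It is decidable whether a modal formula is true at all worlds of all $\ik$-models.
\end{theorem}

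\begin{proposition}\label{prop:named}
From any sentence one can compute an equivalent well-named sentence.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:named}.
\end{proof}

\subsection{Game Semantics}
Until the end of Section~\ref{sec:reduction}, fix a well-named sentence $\varphi$.
``Computable'' will mean computable uniformly in $\varphi$.
Let $\Sigma$ be the set of its subformulas.
List its fixed-point subformulas as $\eta_1X_1.\psi_1,\dots,\eta_nX_n.\psi_n$, outer ones before inner ones.
We may assume $n\geq1$.

Give $\varphi$ the sign $-$ and pass signs down to subformulas, switching the sign in antecedents.
Let $\Theta$ be the resulting set of signed formulas; all signed formulas below belong to $\Theta$.
A variable has the same sign as its binder.
It is \emph{bad} if its binder is $+\mu$ or $-\nu$.
An infinite sequence of signed formulas is \emph{bad} if some variable occurs in it infinitely often, and the one of least index that does so is bad.

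A \emph{type} is a set $t\subseteq\Sigma$.
It \emph{supports} $+\psi$ if $\psi\in t$, and $-\psi$ if $\psi\notin t$.
The type $\tp(x)$ of a world consists of the formulas true there, each variable being read as its fixed-point.
We say that an object supports $\theta$ if its type does.

The evaluation game has positions $(x,\theta)$ with $\theta\in\Theta$.
Player $\II$ claims that $x$ supports $\theta$, and player $\I$ denies it.
\begin{center}
\begin{tabular}{l|l}
$\theta$ & Move from $(x,\theta)$\\ \hline
$\pm P$, $\pm\bot$ & the play ends; $\II$ wins iff $x$ supports $\theta$\\
$+(\psi\lor\chi)$, $-(\psi\land\chi)$ & $\II$ picks a component\\
$+(\psi\land\chi)$, $-(\psi\lor\chi)$ & $\I$ picks a component\\
$\pm\eta_iX_i.\psi_i$, $\pm X_i$ & the play moves to $(x,\pm\psi_i)$\\
$+(\psi\to\chi)$ & $\I$ picks $y\succeq x$; $\II$ picks $(y,-\psi)$ or $(y,+\chi)$\\
$-(\psi\to\chi)$ & $\II$ picks $y\succeq x$; $\I$ picks $(y,+\psi)$ or $(y,-\chi)$\\
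$+\Box\chi$ / $-\Box\chi$ & $\I$ / $\II$ picks $(y,\pm\chi)$ with $x\sqsubset y$\\
$+\Diamond\chi$ / $-\Diamond\chi$ & $\II$ / $\I$ picks $(y,\pm\chi)$ with $xRy$
\end{tabular}
\end{center}
Player $\II$ wins an infinite play iff it is not bad.
As $\varphi$ is well-named, an infinite play makes infinitely many modal moves.
If $X_q$ is the variable of least index occurring infinitely often, then from some point on the play stays among the subformulas of $\psi_q$.

A \emph{signature} is an $n$-tuple of ordinals, or a top element $\infty$.
Tuples are ordered lexicographically, $\sigma|q$ consists of the first $q$ entries of $\sigma$, and $\infty|q=\infty$.
For tuples $\sigma',\sigma$, we write $\sigma'\leq_\theta\sigma$ to mean:
\begin{itemize}
\item $\sigma'|(i-1)\leq\sigma|(i-1)$, if $\theta=\pm\eta_iX_i.\psi_i$;
\item $\sigma'|i<\sigma|i$, if $\theta=\pm X_i$ and $X_i$ is bad;
\item $\sigma'\leq\sigma$, otherwise.
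\end{itemize}

\begin{lemma}[cf.\ \cite{SE89,Pac26}]\label{lem:sig}
In every $\ik$-model there are signatures $\sig(x,\theta)$ such that:
\begin{enumerate}
\item $\sig(x,\theta)<\infty$ iff $x$ supports $\theta$.
\item At a supported position $(x,\theta)$, player $\II$ can ensure that the next position $(y,\theta')$ satisfies $\sig(y,\theta')\leq_\theta\sig(x,\theta)$. We call such choices \emph{optimal}.
\item Along $\preceq$, $\sig(\cdot,+\psi)$ does not increase and $\sig(\cdot,-\psi)$ does not decrease. Along $R$, $\sig(\cdot,+\Box\chi)$ and $\sig(\cdot,-\Diamond\chi)$ do not increase.
\end{enumerate}
Moreover, $\II$ has a winning strategy from $(x,-\varphi)$ iff $x\not\models\varphi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sig}.
\end{proof}

\section{Patterns and Levels}
In this section we summarize the successors of a world by finite frames of bounded size.
We then use these frames to define levels.

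\subsection{Patterns}
A \emph{labeled frame} is a set of nodes with a transitive relation $R$ and a type $\tp(x)$ for each node.
Every $\ik$-model is one.
For nodes $x,y$ of labeled frames, write $x\simu y$ if some \emph{simulation} relates $x$ to $y$.
This is a relation such that, whenever it relates $x'$ to $y'$, we have $\tp(x')=\tp(y')$ and each successor of $x'$ is related to a successor of $y'$.
Define $x\simp y$ in the same way with $\tp(x')\subseteq\tp(y')$.
Both relations are transitive.
By forward confluence, $x\preceq y$ implies $x\simp y$.

A \emph{pattern} $\pi$ is a node of a finite labeled frame, taken up to bisimilarity.
Its \emph{size} $|\pi|$ is the least size of such a frame.
The successors of $\pi$ are patterns of size at most $|\pi|$.

\begin{lemma}\label{lem:wqo}
Every infinite sequence of patterns has $i<j$ with $\pi_i\simu\pi_j$.
\end{lemma}
\begin{proof}
Unravel each pattern into a finite tree of clusters.
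Label each cluster by its set of types and by whether it is reflexive.
Give the root a special label which also records $\tp(\pi_i)$.
By Kruskal's theorem~\cite{Kru60}, some tree embeds in a later one, preserving labels and strict descendants.
Relating nodes of equal type in corresponding clusters gives a simulation.
\end{proof}

The \emph{local game} on a labeled frame is the evaluation game with $\preceq$ read as equality, and with two changes.
Player $\II$ loses at unsupported positions and at $+\bot$.
Player $\II$ wins at supported positions with formula $-(\psi\to\chi)$ or $-\Box\chi$.
A pattern is \emph{sound} if $\II$ wins from all supported positions at it and at its successors.
This is a finite parity game, so soundness is decidable.

\subsection{Selecting Finite Frames}
\begin{lemma}\label{lem:select}
There is a computable function $f$ with the following property.
Let $a$ be a world of an $\ik$-model.
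Color its successors with at most $m$ colors, so that the color determines the type.
Then there are a labeled frame $B$ with at most $f(m)$ nodes and a map $r:B\to W$ as follows.

The frame $B$ has a root, which sees all other nodes and is seen by no node.
The root is sent to $a$.
The other nodes are sent to successors of $a$ and inherit their colors.
For every node $x$:
\begin{enumerate}
\item[\textup{(B1)}] the successors of $x$ and those of $r(x)$ have the same set of colors;
\item[\textup{(B2)}] $x\simu r(x)$;
\item[\textup{(B3)}] if $xRy$, then $\sig(r(y),+\chi)\leq\sig(r(x),+\Box\chi)$ and $\sig(r(y),-\chi)\leq\sig(r(x),-\Diamond\chi)$;
\item[\textup{(B4)}] if $r(x)Ru$ and $\theta\in\Theta$, then $x$ has a successor $y$ with the color of $u$ such that $\sig(r(y),\theta)\leq\sig(u,\theta)$ or not $yRx$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $m$.
Let $C(v)$ be the set of colors of the successors of $v$.
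Call a successor $v$ of $a$ \emph{poor} if $C(v)\neq C(a)$.
For poor $v$, the induction hypothesis gives a frame $B_v$.

It suffices to find, for each $\gamma\in C(a)$, a frame of bounded size which is mapped to successors of $a$, has a node of color $\gamma$, and satisfies (B1)--(B4).
Indeed, a new root which sees the disjoint union of these frames also satisfies (B1)--(B4).
If some poor $v$ has color $\gamma$, take $B_v$.

Otherwise, the set $Y$ of successors of $a$ which are not poor is non-empty.
For $v\in Y$, let $E(v)$ be the set of pairs (color of $u$, isomorphism type of $B_u$), where $u$ ranges over the poor successors of $v$.
The quantities $E(v)$, $\sig(v,+\Box\chi)$ and $\sig(v,-\Diamond\chi)$ do not increase along $R$, and they range over well-founded orders.
So we can choose $v\in Y$ such that they have the same values at $v$ and throughout $Y'=\{v'\in Y\mid vRv'\}$.
Let $A$ be the set of colors in $C(a)$ which no poor successor of $v$ has.
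Then $\gamma\in A$.

Form a reflexive cluster with one node for each $\delta\in A$ and $\theta\in\Theta$.
Send this node to a successor of $v$ which minimizes $\sig(\cdot,\theta)$ among those of color $\delta$.
Its image lies in $Y'$.
For each element of $E(v)$, let the cluster see a corresponding frame $B_u$ with $vRu$.
The size of the result is computably bounded.

Let $x$ be a node of the cluster.
Its successors have exactly the colors in $C(a)=C(r(x))$, which gives (B1).
Each $v'\in Y'$ has a successor in $Y'$ of each color in $A$.
Since $E(v')=E(v)$, it also has successors simulating all nodes of the attached frames.
So each node of the cluster is simulated by all worlds of its color in $Y'$, which gives (B2).
All nodes are sent to successors of $v$, and the signatures on the right of (B3) agree at $v$ and $r(x)$; this gives (B3).
For (B4), note that $vRu$.
If the color of $u$ is in $A$, take the minimizing node.
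Otherwise take the root of an attached frame.
\end{proof}

Let $j\geq1$ and let $\mathcal U$ be a family of at most $1+4n|\Theta|^2$ sets of worlds.
Color a world $u$ by the following data:
its type; the members of $\mathcal U$ containing it; the patterns $\pi\simu u$ of size at most $j$; and the patterns $\pi\simp u$ of size at most $j$.
We call the resulting frame a \emph{$(j,\mathcal U)$-block} for $a$.
It has at most $F(j)$ nodes, for a computable increasing function $F$ with $F(j)\geq j$.

\begin{lemma}\label{lem:block}
Every node $x$ of a $(j,\mathcal U)$-block is a sound pattern.
If all successors of $\pi$ have size at most $j$, then $\pi\simu r(x)$ implies $\pi\simu x$, and $\pi\simp r(x)$ implies $\pi\simp x$.
\end{lemma}
\begin{proof}
In the local game, let $\II$ pick components which are optimal at $r(x)$.
At $+\Diamond\chi$, let $\II$ apply (B4) to $+\chi$ and an optimal $u$.
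By (B3) and (B4), all positions remain supported.
Signatures change according to $\leq_\theta$, except possibly at moves which leave a cluster.
There are finitely many such moves, so the play is not bad.

For the second claim, the pairs $(\pi,x)$ which satisfy the hypothesis form a simulation, by (B1) and the choice of colors.
\end{proof}

\subsection{Levels}
Define computable bounds $b_0\leq d_0\leq c_0\leq b_1\leq\cdots$ as follows.
Let $b_0=F(1)$ and $d_k=F(F(b_k))$.
Let $c_k\geq d_k$ bound the size of all patterns whose successors have size at most $d_k$.
Such a bound is computable, since a minimal frame has at most one node for each pattern.
Let $b_{k+1}=F(c_k)$.

An \emph{obstruction} of length $k$ is a sequence $\pi_0,\dots,\pi_{k-1}$ with $|\pi_i|\leq b_i$ in which there is no $i<j$ with $\pi_i\simu\pi_j$.
The obstructions form a finitely branching tree.
By Lemma~\ref{lem:wqo} and K\"onig's lemma, this tree is finite, so we can compute the largest length $h$ of an obstruction.
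From now on, all patterns have size at most $c_h$.

Let $\lang$ be the language of modal formulas with the following new propositions: all $X_i$, all $\eta_iX_i.\psi_i$, and $T_\pi$ and $N_\pi$ for each pattern $\pi$.
Thus every formula of $\Sigma$ can be read in $\lang$.
An \emph{$\lang$-model} is an $\ik$-model for these propositions, and its types are computed under this reading.
The \emph{standard expansion} of an $\ik$-model gives $X_i$ and $\eta_iX_i.\psi_i$ their true values, and has
\[
x\models T_\pi \iff \pi\simp x,
\qquad
x\models N_\pi \iff \text{there is no $y\sqsupset x$ with $\pi\simu y$}.
\]
Both sets are upward closed. The standard expansion validates
\begin{equation}\label{eq:N}
N_\pi\to\Box N_\pi,\qquad\text{and}\qquad N_\pi\to N_{\pi'}\ \text{ whenever }\pi\simu\pi'.
\end{equation}

Let $L_k$ be the disjunction of $N_{\pi_0}\land\dots\land N_{\pi_{k-1}}$ over all obstructions of length $k$.
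So $L_0=\top$ and $L_{h+1}=\bot$.
The \emph{level} of a world is the largest $k$ such that it satisfies $L_k$.

\begin{lemma}\label{lem:level}
In an $\lang$-model validating \eqref{eq:N}, levels do not decrease along $\sqsubseteq$.
If $x\sqsubseteq y$ both have level $k$, $|\pi|\leq b_k$ and $x\not\models N_\pi$, then $y\not\models N_\pi$.
\end{lemma}
\begin{proof}
Each $N_\pi$ is preserved along $\sqsubseteq$, which gives the first claim.
Let $\pi_0,\dots,\pi_{k-1}$ witness $L_k$ at $x$.
As $x\not\models N_\pi$, we have $\pi_i\simu\pi$ for no $i$.
So if $y\models N_\pi$, then $\pi_0,\dots,\pi_{k-1},\pi$ witnesses $L_{k+1}$ at $y$.
\end{proof}

Write $\psi^k$ for $L_{k+1}\to\psi$.
Let $\Sigma^+$ consist of $\Sigma$, all $T_\pi$, $\Diamond T_\pi$ and $N_\pi$, and the formulas
\[
\psi^k,\qquad \psi\to L_{k+1},\qquad \psi^k\to L_{k+1}\qquad(\psi\in\Sigma,\ k\leq h).
\]
A \emph{profile} is a subset of $\Sigma^+$. It determines a type and a level.
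Let $\pr(x)$ be the set of formulas of $\Sigma^+$ true at $x$, and let $\Phi(x)=\{\pr(y)\mid x\sqsubset y\}$.

A profile of level $k$ is \emph{rigid} if, for all $\psi\in\Sigma$ and $\xi\in\{\psi,\psi^k\}$, it contains $\xi$ or $\xi\to L_{k+1}$.
So $\pr(x)$ is rigid iff every $y\succeq x$ of the same level agrees with $x$ on all $\psi$ and $\psi^k$.

\section{Schemes}
In this section we describe strategies for $\II$ which need only work until the level rises.
Each state of a scheme stands for one world at one intuitionistic stage.
A state can be updated in order to refute an implication, or it can be frozen for the rest of the level.
In both cases its old successors stay as they are, unless the level rises.

\subsection{Basic Definitions}
Let $k\leq h$, let $\Phi$ be a set of profiles, and let $|\pi|\leq b_k$.

\begin{definition}
A \emph{pre-scheme} is a forest of \emph{cells}.
A cell consists of a state, its \emph{head}, and a transitive frame of at most $d_k$ further states, its \emph{body}.
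Every state $s$ has a profile $\pr(s)\in\Phi$ of level at least $k$.
It is \emph{inner} if this level is $k$, and \emph{outer} otherwise.
The cells are the following.
\begin{itemize}
\item There is a root cell with head $s_\pi$.
\item For some of the formulas $-\Box\chi$, including all those supported by an inner state, there is a root cell whose head $s_\chi$ supports $-\chi$.
\item For each inner live state $s$, the cell of $s$ has a child with head $s^*$.
It also has a child with head $s^\theta$ for each $\theta=-(\psi\to\chi)$ supported by $s$.
These heads are the \emph{updates} of $s$.
\end{itemize}
Here the states of the form $s^*$ are \emph{frozen}, and all others are \emph{live}.

Each inner state $s$ also comes with choices for the formulas it supports.
For $+(\psi\lor\chi)$, $-(\psi\land\chi)$ and $+(\psi\to\chi)$, it has a \emph{chosen component}.
For $+\Diamond\chi$, it has a \emph{chosen successor} in its own cell.
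\end{definition}

The successors of a body state are its successors in the body.
The successors of a head are the states of its body and, if the head is an inner update of $s$, all successors of $s$.
This makes the pre-scheme a labeled frame.
Each state has finitely many successors, all of them body states, so it is a pattern of size at most $c_k$.

From each pair $(s,\theta)$, where $s$ is an inner state supporting $\theta$, draw the following edges.
\begin{enumerate}
\item[(E1)] To $(s,\theta')$, where $\theta'$ is the chosen component if there is one; either component if $\theta$ is $+(\psi\land\chi)$ or $-(\psi\lor\chi)$; and $\pm\psi_i$ if $\theta$ is $\pm X_i$ or $\pm\eta_iX_i.\psi_i$.
\item[(E2)] If $\theta=+\Diamond\chi$: to $(y,+\chi)$, for the chosen successor $y$.
\item[(E3)] If $\theta=-\Diamond\chi$ and $s$ is live: to $(y,-\chi)$, for all successors $y$ of $s$.
\item[(E4)] If $\theta=-(\psi\to\chi)$: to $(s',+\psi)$ and $(s',-\chi)$.
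Here $s'=s^\theta$ if $s$ is live, and $s'=s$ if $s$ is frozen and $(\psi\to\chi)^k\in\pr(s)$.
Otherwise there is no edge.
\item[(E5)] If $\theta=+(\psi\to\chi)$: to $(s',\theta)$, for all updates $s'$ of $s$.
\item[(E6)] If $\theta=+\Box\chi$: to $(y,+\chi)$, for \emph{all} states $y$.
If $\theta=-\Diamond\chi$ and $s$ is frozen: to $(y,-\chi)$, for \emph{all} states $y$.
If $\theta=-\Box\chi$: to $(s_\chi,-\chi)$.
\end{enumerate}
A \emph{trace} is an infinite path along these edges.
All its pairs have an inner state and are supported.

\begin{definition}
A pre-scheme is a \emph{$(k,\Phi,\pi)$-scheme} if:
\begin{enumerate}
\item[(S1)] $\pi\simu s_\pi$, and $s\simp s'$ for every update $s'$ of a state $s$;
\item[(S2)] $T_s\in\pr(s)$ for every state $s$;
\item[(S3)] frozen states are inner and have rigid profiles;
\item[(S4)] every outer state $s$ is sound, and each of its successors $y$ is outer and has $N_y\notin\pr(s)$;
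\item[(S5)] the targets of the edges (E1)--(E4) are supported;
\item[(S6)] in every bad trace, all but finitely many pairs consist of a frozen state and a formula with sign $-$.
\end{enumerate}
\end{definition}

The bad traces tolerated by (S6) will not correspond to plays.

\begin{lemma}\label{lem:rabin}
It is decidable whether a $(k,\Phi,\pi)$-scheme exists.
\end{lemma}
\begin{proof}
There are finitely many possible cells, counting profiles and choices, and the numbers of roots and of children are bounded.
So pre-schemes are coded by labelings of a full tree, with computable degree and a computable finite alphabet.
The successor relation and the edges are definable in monadic second-order logic.
So is the pattern of a state, as it depends only on the type of the state and on the set of patterns of its successors.
Hence (S1)--(S5) are expressible.
So is (S6), since it denies the existence of a path satisfying a Muller condition.
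Now apply Rabin's theorem that the monadic second-order theory of this tree is decidable~\cite{Rab69}.
\end{proof}

\subsection{Existence of Schemes}
Freezing a world can increase the signatures of formulas with sign $-$.
We therefore measure progress by sets of signatures.
For a set $S$ of signatures, let $\down S$ be its downward closure.
Downward closed sets are well-ordered by inclusion.

\begin{lemma}\label{lem:exists}
Let $a$ be a world of level $k$ in a standard expansion.
If $|\pi|\leq b_k$ and $a\not\models N_\pi$, then there is a $(k,\Phi(a),\pi)$-scheme.
\end{lemma}
\begin{proof}
\emph{Choice of a region.}
For $x\sqsupseteq a$ of level $k$, let
\[
g_x(\theta)=\down\{\sig(u,\theta)\mid x\sqsubset u,\ u\text{ has level }k\}.
\]
These sets do not increase along $\sqsubseteq$.
So there is $a_0\sqsupseteq a$ of level $k$ such that $g_x$ is the same function $g$ for all $x\sqsupseteq a_0$ of level $k$.
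By Lemma~\ref{lem:level}, $a_0\not\models N_\pi$.
Let $Z$ be the set of worlds $u\sqsupset a_0$ of level $k$.

For $z\in Z$, put $Z_z=\{z'\in Z\mid z\preceq z'\}$ and
\[
v_z(\theta)=\down\{\sig(z',\theta)\mid z'\in Z_z\}.
\]
Call $z$ \emph{stable} if $\pr(z')=\pr(z)$ and $v_{z'}=v_z$ for all $z'\in Z_z$.
Along $\preceq$, profiles grow and the sets $v_z(\theta)$ shrink, so each $Z_z$ contains a stable world.
A stable $z$ has a rigid profile.
Since $v_{z'}(+\psi)=\down\sig(z',+\psi)$, the signatures of formulas with sign $+$ are constant on $Z_z$.
Therefore:
\begin{equation}\label{eq:stable}
\text{if $z$ is stable, then no signature decreases along $\preceq$ inside $Z_z$.}
\end{equation}

\emph{The states.}
We build the cells recursively, together with a world $r(s)\sqsupset a_0$ for each state $s$.
We put $\pr(s)=\pr(r(s))\in\Phi(a)$, so $s$ is inner iff $r(s)\in Z$.
For heads, choose:
\begin{itemize}
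\item $r(s_\pi)$ such that $\pi\simu r(s_\pi)$;
\item $r(s_\chi)$ minimizing $\sig(\cdot,-\chi)$ among the worlds $u\sqsupset a_0$, whenever $a_0\not\models\Box\chi$;
\item $r(s^*)$ stable in $Z_{r(s)}$;
\item $r(s^\theta)\succeq r(s)$ optimal for $\II$ at $(r(s),\theta)$.
\end{itemize}
The \emph{sources} of the cell with head $s$ are the sets $g(\theta)$ and $\down\sig(r(s),\theta)$, for $\theta\in\Theta$.
Write $[e]_q=\{\sigma|q\mid\sigma\in e\}$.
Let $\mathcal U$ consist of $Z$ and the sets
\begin{equation}\label{eq:U}
\{u\mid[\down\sig(u,\theta)]_q\subseteq[e]_q\},\qquad
\{u\mid[\down\sig(u,\theta)]_q\subsetneq[e]_q\},
\end{equation}
for all $\theta\in\Theta$, $1\leq q\leq n$ and sources $e$.
The cell is a $(j,\mathcal U)$-block for $r(s)$, with root $s$.
We take $j=F(b_k)$ if $s$ is an outer update, and $j=b_k$ otherwise.

Condition (S3) is clear.
We have $s\simp r(s)$ for all $s$: use (B2), and for inherited successors use induction and forward confluence.
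This gives (S2).
An outer state inherits no successors, so (S4) follows from Lemma~\ref{lem:block}, from (B1) with $Z\in\mathcal U$, and from (B2).
For (S1), Lemma~\ref{lem:block} gives $\pi\simu s_\pi$, and the case of inner updates is immediate.
Let $s'$ be an outer update of $s$.
The successors of the inner state $s$ lie in blocks with $j=b_k$, so they have size at most $F(b_k)$.
As $s\simp r(s)\preceq r(s')$, Lemma~\ref{lem:block} gives $s\simp s'$.

\emph{The choices.}
Let $\val(s,\theta)$ be $v_{r(s)}(\theta)$ if $s$ is frozen, and $\down\sig(r(s),\theta)$ if $s$ is live.
It contains $\infty$ iff $s$ does not support $\theta$.
Call an edge from $(s,\theta)$ to $(s',\theta')$ \emph{precise} if for every $\sigma'\in\val(s',\theta')$ there is $\sigma\in\val(s,\theta)$ with $\sigma'\leq_\theta\sigma$.

At a live state, choose components which are optimal at $r(s)$.
The edges (E1) and (E4) from live states are then precise, and so are the edges (E5).
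The edges (E3) are precise by (B3), and because $\sig(\cdot,-\Diamond\chi)$ does not decrease when we pass to an update.

Let $s$ be frozen and $z=r(s)$.
The edges (E1) which involve no choice of $\II$ are precise, by Lemma~\ref{lem:sig} applied at each $z'\in Z_z$.
Suppose $\II$ has to choose between the components $\theta_1,\theta_2$ of $\theta$.
We claim that $v_z(\theta_i)\subseteq v_z(\theta)$ for some $i$, and we choose this component.
Otherwise, there is $z'\in Z_z$ with $\sig(z',\theta_1)\notin v_z(\theta)$.
By stability, there is $z''\in Z_{z'}$ with $\sig(z'',\theta_2)\notin v_z(\theta)$.
By \eqref{eq:stable}, also $\sig(z'',\theta_1)\notin v_z(\theta)$.
Then $\II$ has no optimal choice at $z''$, a contradiction.

Next, consider (E4) at this frozen state, and let $z'\in Z_z$.
The optimal choice $z''$ at $(z',\theta)$ refutes $\psi\to\chi$.
As $z\models(\psi\to\chi)^k$, it lies in $Z_z$.
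By \eqref{eq:stable}, both $\sig(z',+\psi)$ and $\sig(z',-\chi)$ are at most $\sig(z',\theta)$.
So these edges are precise.

For (E2), let $u$ be optimal at $(r(s),+\Diamond\chi)$.
Choose the successor which (B4) gives for $u$ and $+\chi$.
If $s$ is a head, the edge is precise: use \eqref{eq:U} with $q=n$ and the source $\down\sig(r(s),+\Diamond\chi)$.
If $s$ is a body state, the edge is precise or leaves the cluster of $s$.
In all cases the target is supported. Thus (S5) holds.

Finally, consider the edges (E6) with an inner target.
Those for $-\Box\chi$ are precise by the choice of $r(s_\chi)$.
For the others we have
\begin{equation}\label{eq:jump}
\val(y,\pm\chi)\subseteq g(\pm\chi)=g_{r(s)}(\pm\chi)\subseteq\val(s,\theta).
\end{equation}
The last inclusion is clear for $+\Box\chi$.
For $-\Diamond\chi$, let $r(s)\preceq z'Ru$ with $u$ of level $k$.
Then $z'\in Z_{r(s)}$ and $\sig(u,-\chi)\leq\sig(z',-\Diamond\chi)$.
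So all edges on a trace are precise, except for some edges (E2) which leave a cluster of a body.

\emph{The traces.}
Suppose a bad trace violates (S6).
Let $X_q$ be the variable of least index occurring infinitely often in it.
Discard an initial segment so that the trace stays among the subformulas of $\psi_q$.
Then precise edges do not increase $[\val]_q$.
We claim that $[\val]_q$ is eventually constant.
This is clear if only finitely many edges of the trace are imprecise, so suppose that infinitely many are.

The \emph{family} of a cell consists of its body states and their iterated updates.
Distinct families are disjoint.
A \emph{visit} is a maximal segment of the trace which lies in one family and uses no edge (E6).
During a visit, the underlying body state moves only along $R$.
So each visit contains finitely many imprecise edges, and there are infinitely many visits.

Consider an edge from $(s,\theta)$ to $(y,\theta')$ which enters a visit.
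We claim that the cell being visited has a source $e$ with
\[
\val(y,\theta')\subseteq e\subseteq\val(s,\theta).
\]
For an edge (E6), this is \eqref{eq:jump}.
Otherwise the edge is (E2) from the head $s_0$ of the cell, or (E3) from $s_0$ or one of its iterated updates.
Then $e=\down\sig(r(s_0),\theta)$ works.

Let $e_1,e_2,\dots$ be these sources, for the successive visits.
Consider the two properties $[\val]_q\subseteq[e_i]_q$ and $[\val]_q\subsetneq[e_i]_q$.
Precise edges preserve each of them.
So do the imprecise edges of the $i$th visit, by \eqref{eq:U}, because their targets have the color of an optimal successor.
Hence $[e_{i+1}]_q\subseteq[e_i]_q$, and the inclusion is strict if $[\val]_q\neq[e_i]_q$ anywhere between the two entries.
As $[e_i]_q$ is eventually constant, so is $[\val]_q$.

The set $\val(s,\theta)$ has a largest element if $s$ is live or $\theta$ has sign $+$.
This happens infinitely often, so the eventual value of $[\val]_q$ has a largest element.
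But the edges from $\pm X_q$ are precise, and $X_q$ is bad, so they remove this element.
This contradiction proves (S6).
\end{proof}

\section{Reduction to $\ik$}\label{sec:reduction}
\subsection{Admissible Models}
Let $x$ be a world of level $k$ in an $\lang$-model.
A pattern $\pi$ \emph{fits} $x$ if $\pi$ is sound, $|\pi|\leq b_k$, $x\models\Diamond T_\pi$ and $x\not\models N_\pi$.

\begin{definition}
An $\lang$-model is \emph{admissible} if every world $x$, say of level $k$, satisfies the following.
\begin{enumerate}
\item[(A1)] The propositions $X_i$ and $\eta_iX_i.\psi_i$ have the same truth value at $x$ as $\psi_i$.
\item[(A2)] If $x\models T_\pi$, then $\tp(\pi)\subseteq\tp(x)$, and $x\models\Diamond T_{\pi'}$ for all successors $\pi'$ of $\pi$.
\item[(A3)] If $x\models N_\pi$, then $x\models\Box N_\pi$, and $x\models N_{\pi'}$ whenever $\pi\simu\pi'$.
\item[(A4)] If $x\not\models N_\pi$ and $\Box\chi\in\tp(x)$, then $\chi$ is in the types of $\pi$ and of all its successors.
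\item[(A5)] If $\Box\chi\in\Sigma\setminus\tp(x)$, there is $\pi$ with $|\pi|\leq b_k$, $\chi\notin\tp(\pi)$ and $x\not\models N_\pi$.
\item[(A6)] If $\Diamond\chi\in\tp(x)$, then some $\pi$ with $\chi\in\tp(\pi)$ fits $x$.
If $k>0$, $|\pi'|\leq c_{k-1}$ and $x\models\Diamond T_{\pi'}$, then some $\pi$ with $\pi'\simp\pi$ fits $x$.
\item[(A7)] If $|\pi|\leq b_k$ and $x\not\models N_\pi$, then there is a $(k,\Phi(x),\pi)$-scheme.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ax}
Standard expansions are admissible.
One can compute a formula $\Ax$ of $\lang$ which is true at all worlds of an $\lang$-model iff the model is admissible.
\end{lemma}
\begin{proof}
In a standard expansion, (A1)--(A4) are immediate.
For (A5), take an irreflexive node with the type of some $y\sqsupset x$ refuting $\chi$.
For (A6), take a $(j,\emptyset)$-block for $x$, with $j=c_{k-1}$, or with $j=1$ if $k=0$.
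All successors of its root fit $x$, and (B1) and Lemma~\ref{lem:block} give the required ones.
Condition (A7) is Lemma~\ref{lem:exists}.

Conditions (A1)--(A7) depend only on the pair $(\pr(x),\Phi(x))$, and they are decidable by Lemma~\ref{lem:rabin}.
A profile $t$ belongs to $\Phi(x)$ iff $x$ refutes $\Box(\bigwedge t\to\bigvee(\Sigma^+\setminus t))$.
Let $\Delta$ consist of $\Sigma^+$ and these formulas.
Then the set $D\subseteq\Delta$ of formulas true at $x$ determines the pair.
Let $\Ax$ be the conjunction of $\bigwedge D\to\bigvee(\Delta\setminus D)$ over all $D$ whose pair violates some condition.
\end{proof}

\begin{theorem}\label{thm:reduction}
The sentence $\varphi$ is valid over $\ik$-models iff $\Ax\land\Box\Ax\to\varphi$, read as a modal formula of $\lang$, is valid over $\ik$-models.
\end{theorem}

If $\varphi$ has a countermodel, its standard expansion refutes the modal formula.
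Conversely, suppose a world $x_0$ of an $\lang$-model satisfies $\Ax\land\Box\Ax$ and refutes $\varphi$.
The worlds $y\sqsupseteq x_0$ form an admissible model $G$ with $\varphi\notin\tp(x_0)$.
In the next two subsections we use $G$ to build a true countermodel to $\varphi$.

\subsection{Building the Countermodel}
Call a world $x$ of $G$ \emph{final} if $\Phi(y)=\Phi(x)$ for all $y\sqsupseteq x$ of the same level.
These $y$ are then final too.
Since $\Phi$ shrinks along $\sqsubseteq$, every $x$ has a final $y\sqsupseteq x$ of the same level.

For a node $s$ of a labeled frame, let $U(s)$ be the tree of finite $R$-paths from $s$.
Each path \emph{carries} its last node and has the type of that node.
If $s\simp s'$, a simulation induces a map $U(s)\to U(s')$ which preserves lengths and prefixes and does not decrease types.
If $s\simu s'$, we take the map to preserve types.

\begin{definition}
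A \emph{configuration} is a tree with two kinds of points.
The \emph{open} points form a finite subtree containing the root.
The \emph{sealed} points form finitely many trees $U(s)$, each attached as a child of an open point, its \emph{host}.
An open point is its own host.

Each open point $p$ has an \emph{anchor} $\alpha(p)\in G$, with $\alpha(p)R\alpha(p')$ for all open children $p'$ of $p$.
We put $\tp(p)=\tp(\alpha(p))$.
The \emph{level} of any point is the level of the anchor of its host.
A $(k,\Phi,\pi)$-scheme is \emph{in force} at $p$ if $\alpha(p)$ is final, has level $k$, and $\Phi(\alpha(p))=\Phi$.

Each tree $U(s)$ hosted by $p$ is marked as one of the following:
\begin{itemize}
\item \emph{dormant}: $s$ is a pattern which fits $\alpha(p)$;
\item \emph{active} for a scheme in force at $p$: $s$ is a live state of this scheme, and $\alpha(p)\models\Diamond T_s$.
\end{itemize}
Each open point $p$ is marked as one of the following:
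\begin{itemize}
\item \emph{free}: for each $\Diamond\chi\in\tp(p)$, it hosts a dormant tree with $\chi$ in the type of its root;
\item \emph{frozen} for a scheme in force at $p$: it carries a frozen state $s$ of this scheme, and $\alpha(p)\succeq x$ for some $x$ with $\pr(x)=\pr(s)$.
It hosts $U(y)$ for each successor $y$ of $s$.
All trees it hosts are active for this scheme, and all its open children of the same level are frozen for this scheme.
\end{itemize}
\end{definition}

By rigidity, a frozen point has the type of the state it carries.

\begin{lemma}\label{lem:coherent}
Let $y$ be a strict descendant of $x$ in a configuration.
If $x$ supports $+\Box\chi$, then $y$ supports $+\chi$.
If $x$ supports $-\Diamond\chi$, then $y$ supports $-\chi$.
\end{lemma}
\begin{proof}
If both points are open, use the semantics of $G$.
If only $x$ is open, then by transitivity the host of $y$ supports the same formula.
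For $-\Diamond\chi$, apply (A2).
For $+\Box\chi$, apply (A4) if the tree of $y$ is dormant.
If it is active, use that the profiles of all states belong to $\Phi(\alpha(p))$, where $p$ is the host.

If $x$ is in a dormant tree, use soundness.
Otherwise $x$ carries a state $s$ of a scheme in force at its host $p$.
If $s$ is outer, it is sound by (S4).
If $s$ is inner, take $u\sqsupset\alpha(p)$ with $\pr(u)=\pr(s)$.
Then $u\models T_s$ by (S2), and $\Phi(u)=\Phi(\alpha(p))$ by finality.
The claims follow as before.
\end{proof}

We use two operations on configurations.
In both, we tacitly give free points the dormant trees they need, using (A6).

\emph{Advancing $p$ to $u$}, where $u\succeq\alpha(p)$.
Starting at $p$, apply the confluence conditions along the edges of the finite tree of open points.
This gives new anchors $\alpha'(q)\succeq\alpha(q)$ with $\alpha'(p)=u$.
If the level of an open point $q$ has not changed, it keeps its mark and its trees.
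This is legitimate by Lemma~\ref{lem:level} and finality.
If its level has risen to $k$, mark $q$ as free.
Each tree $U(s)$ which it hosts has $|s|\leq c_{k-1}$, so by (A6) we can replace it by a dormant tree $U(\pi)$ with $s\simp\pi$.

\emph{Placing $s$ at $p$}, where $s$ is a state of a scheme in force at $p$.
As $\pr(s)\in\Phi(\alpha(p))$, there are $u',u$ with $\alpha(p)\preceq u'Ru$ and $\pr(u)=\pr(s)$.
Advance $p$ to $u'$.
If $s$ is inner, this does not change the level of $p$.
Then add a child to $p$:
\begin{itemize}
\item if $s$ is inner and live, add the active tree $U(s)$;
\item if $s$ is frozen, add a frozen point carrying $s$ and anchored at $u$, with active trees $U(y)$ for the successors $y$ of $s$;
\item if $s$ is outer, add a free point anchored at $u$, with dormant trees $U(y)$ for the successors $y$ of $s$.
\end{itemize}
The required formulas $\Diamond T$ hold by (S2) and (A2).
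In the last case, $y$ fits $u$ by (S4) and because $d_k\leq b_{k+1}$.
In each case the new child is the root of a copy of $U(s)$.

A \emph{step} is one of the following four changes.
Each step comes with a \emph{transition map} from the old configuration to the new one.
By default, this map is the identity on open points and on kept trees, and is induced by the simulations on replaced trees.
\begin{description}
\item[Advance.] Advance an open point.
\item[Start.] Let $p$ be free and of level $k$, and let $|\pi|\leq b_k$ with $\alpha(p)\not\models N_\pi$.
If $\alpha(p)$ is final, let $p'=p$.
Otherwise, take a final $u\sqsupseteq\alpha(p)$ of level $k$.
If $\alpha(p)\preceq u$, advance $p$ to $u$ and let $p'=p$.
If instead $\alpha(p)\preceq u'Ru$, advance $p$ to $u'$ and add a free child $p'$ anchored at $u$.

By Lemma~\ref{lem:level} and (A7), there is a $(k,\Phi(\alpha(p')),\pi)$-scheme.
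Place its state $s_\pi$ at $p'$.
The step may be applied \emph{to} a dormant tree $U(\pi)$ hosted by $p$.
In that case the transition map sends this tree into the new copy of $U(s_\pi)$, preserving types, by (S1).
\item[Update.] Let $U(s)$ be an active tree hosted by $p$.
Let $s'$ be an update of $s$ if $s$ is inner, and let $s'=s$ if $s$ is outer.
Place $s'$ at $p$.
The transition map sends $U(s)$ into the new copy of $U(s')$.
If $s'$ is an outer update, it does so using (S1).
Otherwise it only replaces the first entry of each path by $s'$.
\item[Spawn.] At a frozen point, place a state $s_\chi$ of its scheme.
\end{description}
In Start and Update, the old tree (or its replacement) remains in the configuration, although its points are mapped elsewhere.
Every step produces a configuration.
Every transition map preserves strict descendants and does not decrease types or levels.

The initial configuration has one open point, which is free and anchored at $x_0$.
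The worlds of our model $M$ are the pairs $(\rho,x)$, where $\rho$ is a finite sequence of steps from the initial configuration and $x$ is a point of the resulting configuration.
Let $(\rho,x)\preceq(\rho\rho',x')$ if the transition maps of $\rho'$ send $x$ to $x'$.
Let $(\rho,x)R(\rho,y)$ if $y$ is a strict descendant of $x$.
Let $P$ hold at $(\rho,x)$ iff $P\in\tp(x)$.
Then $M$ is an $\ik$-model.

\subsection{The Winning Strategy}
We omit $\rho$ from the notation.
``Supported'' now refers to the types assigned by the configurations.

\begin{lemma}\label{lem:win}
In the evaluation game on $M$, player $\II$ wins from every supported position.
\end{lemma}
\begin{proof}
The sound patterns form a finite labeled frame.
Fix a positional strategy for $\II$ which wins the local game on it from all supported positions.

\emph{The strategy.}
Suppose $\II$ has to pick a component, or a successor for $+\Diamond\chi$, at a point $x$.
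If $x$ carries an inner state, $\II$ follows the choices of the scheme.
If $x$ is in a dormant tree or carries an outer state, $\II$ follows the fixed local strategy.
If $x$ is free, $\II$ picks any supported component, or a dormant child which supports $+\chi$.

Now suppose the position is $(x,\theta)$, where $\theta$ is $-(\psi\to\chi)$ or $-\Box\chi$.
First $\II$ \emph{exposes} $x$, by repeating the following until $x$ is open or is the root of an active tree and carries an inner state.
If the tree of $x$ is dormant, apply Start to it.
If it is an active tree $U(s)$, apply Update, with $s'=s^*$ when $s$ is inner.
These steps preserve the type of $x$.
Each of them lowers the depth of $x$ in its tree, opens $x$, or turns a dormant tree into an active one.
So the process ends.
Then $\II$ continues as follows.
\begin{itemize}
\item \emph{$x$ is free.}
For an implication, advance $x$ to a world which satisfies $\psi$ and refutes $\chi$.
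For $-\Box\chi$, apply Start with the pattern $\pi$ given by (A5), and move to the root of the new copy of $U(s_\pi)$.
\item \emph{$x$ is frozen, has level $k$ and carries $s$.}
For an implication with $(\psi\to\chi)^k\in\pr(s)$, stay at $x$; this is legitimate by (S5).
If $(\psi\to\chi)^k\notin\pr(s)$, then $\alpha(x)$ refutes $(\psi\to\chi)^k$ by rigidity.
Advance $x$ to a world of higher level which satisfies $\psi$ and refutes $\chi$.
For $-\Box\chi$, spawn $s_\chi$ and move to the new child.
\item \emph{$x$ is a root and carries an inner live state $s$.}
For an implication, apply Update with $s^\theta$.
For $-\Box\chi$, apply Update with $s^*$, spawn $s_\chi$ at the new frozen point, and move to the new child.
\end{itemize}
All positions remain supported, by (A1), (S5), soundness and Lemma~\ref{lem:coherent}.
So $\II$ wins all finite plays.

\emph{Infinite plays.}
The level of the current point never decreases, so it is eventually some fixed $k$.
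Discard the play up to that moment, and let $p_0$ be the host of the current point.
From now on, no step replaces the tree of the current point, or changes its mark from frozen to free.
Nor does any step send it into a copy created by placing an outer state.

We first show that the play is at free points only finitely often.
The open points which it meets lie on one branch through $p_0$.
The open points of this branch from $p_0$ on have level $k$ at all remaining times at which they exist.
Consider those which are created later and are at some time free.
They cannot come from placing an outer state, or from a frozen point whose level has risen.
So they are the children $p'$ added in Start, which have final anchors and whose parents had anchors that were not final.
All descendants of level $k$ of such a $p'$ have final anchors, so there is at most one $p'$ on the branch.
Thus only finitely many points of the branch are ever free.
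Each modal move goes to a strict descendant, so the play eventually leaves them all behind.

Once the current point carries a state of some scheme, all later points carry states of the same scheme.
This follows from the definitions of frozen points and of Update.
So there are two cases.

In the first case, the play stays in a dormant tree forever, or it reaches an outer state and so, by (S4), stays among outer states.
Then transition maps no longer change the node carried by the current point.
The formulas $-(\psi\to\chi)$ and $-\Box\chi$ no longer occur, since exposing the point would activate the dormant tree or raise the level.
So the rest of the play is a play of the local game which follows the fixed strategy, and it is not bad.

In the second case, the current point eventually always carries an inner state of one scheme.
Then the play gives a trace.
Indeed, while $\I$ moves along $\preceq$ at $+(\psi\to\chi)$, the state changes only to updates, which gives edges (E5).
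The moves at $+\Box\chi$, and at $-\Diamond\chi$ from frozen points, give edges (E6).
Exposing a point does not change its state, and $\II$ never raises the level.
So all other moves give the corresponding edges (E1)--(E4) or (E6).

Suppose this play is bad.
By (S6), from some moment on it consists of frozen points and formulas with sign $-$.
Then $-\Box\chi$ no longer occurs, since $s_\chi$ is live, and $\II$ stays in place at implications.
So no further step is made.
The play makes infinitely many modal moves among the open points of a single configuration.
This is impossible, as these form a finite tree.
\end{proof}

The root of the initial configuration supports $-\varphi$.
By Lemmas~\ref{lem:win} and~\ref{lem:sig}, it refutes $\varphi$ in $M$.
This completes the proof of Theorem~\ref{thm:reduction}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\ik$, combine Proposition~\ref{prop:named}, Lemma~\ref{lem:ax}, and Theorems~\ref{thm:reduction} and~\ref{thm:ik4}.
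For $\is$, translate $\Box\psi$ as $\psi\land\Box\psi$ and $\Diamond\psi$ as $\psi\lor\Diamond\psi$.
Evaluating the translation in an $\ik$-model amounts to evaluating the original sentence after taking the reflexive closure of $R$.
These closures are exactly the $\is$-models.
\end{proof}

\begin{corollary}
Over $\ik$-models and over $\is$-models, global consequence from finitely many $\mu$-sentences is decidable.
Validity of $\mu$-sentences is also decidable over serial $\ik$-models, and over $\mathsf{IGL}$-models, that is, $\ik$-models with no infinite chain $x_0\sqsubset x_1\sqsubset\cdots$.
\end{corollary}
\begin{proof}
By passing to generated submodels, $\varphi$ is a global consequence of $\gamma$ iff $\gamma\land\Box\gamma\to\varphi$ is valid.
For the last two claims, take $\gamma=\Diamond\top$ and $\gamma=\mu X.\Box X$.
\end{proof}

\section{Comparison with the Classical Case}\label{sec:classical}
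We now show that Theorem~\ref{thm:main} is not explained by a collapse of the language.
Say that $Y$ \emph{depends on} $X$ if $X$ is free in the formula binding $Y$, and close this relation under transitivity.
The \emph{alternation depth} of a sentence is the largest length of a dependency chain in which bad variables and other variables alternate.
On formulas without implications, this is the usual notion.

\begin{theorem}
For every $m$, some sentence is not equivalent over $\is$-models to any sentence of alternation depth at most $m$.
\end{theorem}
\begin{proof}
Let $t:\{0,1\}^*\to\Gamma$ be a binary tree labeled by a finite alphabet.
Define an $\is$-model $M_t$ on $\{0,1\}^*\times\{0,1,2\}$ by
\[
(w,i)R(w,j)\ \text{ for } i\leq j,\qquad (w,i)\preceq(ww',\max(i-|w'|,0)).
\]
We use propositions $P_\gamma$ for $\gamma\in\Gamma$, and $C_0,C_1,D_0,D_1$.
All of them hold at $(w,0)$.
For $i\in\{1,2\}$, at $(w,i)$:
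\begin{itemize}
\item $P_\gamma$ holds iff $i=1$ or $t(w)=\gamma$;
\item $C_j$ holds iff $|w|+i\equiv j\pmod 2$;
\item $D_d$ holds iff $i=1$ and $w$ ends in $d$.
\end{itemize}
This valuation is persistent. Put
\[
\bigcirc_d\psi\ :=\ D_d\to\bigl((C_0\land C_1)\lor(C_0\land\Diamond(C_1\land\psi))\lor(C_1\land\Diamond(C_0\land\psi))\bigr).
\]
Then $(w,2)\models\bigcirc_d\psi$ iff $(wd,2)\models\psi$.
The map $A\mapsto\{w\mid(w,2)\in A\}$ commutes with arbitrary unions and intersections, and it turns $\bigcirc_d$ into the modality for the $d$th child.
So it also commutes with the approximants of fixed-points built from these operations.
Hence each classical $\mu$-sentence $\beta$ about binary trees has a translation $\beta'$ such that $t\models\beta$ iff $M_t,(\varepsilon,2)\models\beta'$.

Conversely, let $\psi$ have alternation depth at most $m$.
Its evaluation game is a parity game with at most $m+1$ priorities.
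An alternating automaton on $t$ can play this game on $M_t$.
Its state records the signed formula, the coordinate $i$, the parity of $|w|$, and the last letter of $w$.
A player moves along $\preceq$ by walking down $t$ until they choose to stop.
Two further priorities, of least significance, make that player lose if they never stop.
So $\{t\mid M_t,(\varepsilon,2)\models\psi\}$ is classically definable with alternation depth at most $m+3$.

By the theorem of Arnold~\cite{Arn99} and Bradfield~\cite{Bra99}, some $\beta$ is not equivalent over binary trees to any classical sentence of that depth.
Its translation $\beta'$ is the required sentence.
\end{proof}

Let $\mathsf{H}\mu\ik$ be the Hilbert system for $\ik$~\cite{Sim94} together with the fixed-point axioms and induction rules for $\mu$ and $\nu$.
The second item below answers, for $\ik$, the closing question of~\cite{Pac26}.
It adapts the topological counterexamples for intuitionistic temporal logic in~\cite{BDFK21}.

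\begin{proposition}\leavevmode
\begin{enumerate}
\item $\neg\neg(\mu X.\Box X)\to\mu X.\Box X$ is valid over finite $\ik$-models, but not over all $\ik$-models.
\item $(\nu X.\Diamond((P\lor Q)\land X))\to\Diamond Q\lor\nu Y.\Diamond(P\land Y)$ is valid over $\ik$-models, but is not provable in $\mathsf{H}\mu\ik$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) A world $x$ refutes $\mu X.\Box X$ iff it begins an infinite $\sqsubset$-chain.
Suppose this happens in a finite model.
By backward confluence, some $x'\succeq x$ begins an $R$-path of length $|W|$.
By forward confluence, so does every $x''\succeq x'$.
These paths contain cycles, so $x'\models\neg\mu X.\Box X$.
Hence $x$ refutes the antecedent.

For a countermodel, take the triples $(m,e,i)$ with $i\leq m<\omega$ and $e\in\{0,1\}$.
Let $R$ strictly increase $i$ and fix $m$ and $e$.
Let $\preceq$ be generated by $(m,0,i)\preceq(m',e,i)$ for $m\leq m'$.
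All worlds $(m,1,i)$ satisfy $\mu X.\Box X$, while the worlds $(m,0,m)$ form an infinite $\sqsubset$-chain.

(2) A world satisfying the antecedent begins an infinite $R$-path through $P\lor Q$.
If it refutes $\Diamond Q$, this path runs through $P$, by transitivity.
So the formula is valid.

Now interpret formulas by sequences $(A_i)_{i<\omega}$ of open subsets of $\mathbb R$.
Put $(\Diamond A)_i=\bigcup_{j>i}A_j$, and let $(\Box A)_i$ be the interior of $\bigcap_{j>i}A_j$.
This is the standard translation into a topological model of intuitionistic predicate logic, so it validates $\ik$.
The lattice is complete, so it validates the fixed-point axioms and rules.
Let $P_i=(-2^{-i},2^{-i})$ and $Q_i=\mathbb R\setminus\{0\}$.
The antecedent has the top value.
A real number in the value of $\nu Y.\Diamond(P\land Y)$ lies in infinitely many $P_i$, so it is $0$.
Being open, this value is empty.
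So the consequent omits $0$.
\end{proof}

\section{Future Work}
Our reduction obtains the number of levels from Kruskal's theorem, and we prove no primitive recursive bound.
What is the complexity of validity over $\ik$- and $\is$-models?

By Theorem~\ref{thm:reduction}, each valid sentence follows in $\ik$ from finitely many axioms about its fixed-points and patterns.
Is there a natural extension of $\mathsf{H}\mu\ik$ which is complete?

Our argument uses transitivity throughout.
It also uses intuitionistic branching, since different steps are taken independently of each other.
So it does not cover $\mathsf{IK}$, or the G\"odel--Dummett versions of $\ik$ and $\is$.
Is the $\mu$-calculus over the latter decidable?

\appendix
\section{Proof of Proposition~\ref{prop:named}}\label{app:named}
We use a consequence of Ruitenburg's theorem~\cite{Rui84,GGS20}.
If $Y$ is positive in a propositional formula $\xi(Y)$, then the iterations of $\xi$ from $\bot$ and from $\top$ become constant, up to intuitionistic equivalence, after finitely many steps.
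The number of steps can be found by search.

Work from the inside out, and consider $\eta X.\psi$ where all variables bound in $\psi$ are already guarded by modalities.
Unfold the fixed-points of $\psi$ which are not under a modality.
Each unfolding lowers their number.
We obtain $\xi(X,\vec\chi)$, where $\xi$ is propositional and each formula in $\vec\chi$ begins with a modality.
The formula $\eta X.\xi(X,\vec\chi)$ is equivalent to $\eta X.\eta Y.\xi(Y,\vec\chi)$.
Replace the inner fixed-point by a finite iteration.
Now $X$ is guarded, and it is still positive.
At the end, rename the bound variables.

\section{Proof of Lemma~\ref{lem:sig}}\label{app:sig}
Let $\kappa$ be an infinite cardinal larger than $|W|$.
For $\sigma\in\kappa^n$, give values to $X_1,\dots,X_n$ in this order.
If $X_i$ is bad, its value is the $\sigma_i$th approximant of $\eta_iX_i.\psi_i$.
Otherwise it is the fixed-point itself.
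Both are computed from the values of the earlier variables.
Say that $+\psi$ (respectively $-\psi$) \emph{holds at $x$ under $\sigma$} if $\psi$ is true (respectively false) at $x$ with these values.
Let $\sig(x,\theta)$ be the least $\sigma$ under which $\theta$ holds at $x$, or $\infty$ if there is none.

By induction on $i$, variables with sign $+$ receive at most their true value, and variables with sign $-$ at least their true value.
For suitable $\sigma$, all receive exactly their true value.
This gives (1).

For (2), let $\sigma=\sig(x,\theta)$.
At connectives, modalities and variables which are not bad, the semantic clauses let $\II$ reach a position which holds under $\sigma$.
At a bad variable $X_i$, the body holds after a suitable decrease of $\sigma_i$.
At a binder $\eta_iX_i$, the body holds after setting $\sigma_i$ to the closure ordinal.

For (3), note that under every $\sigma$ each formula defines a set which is upward closed under $\preceq$.
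By transitivity, the truth of $\Box\chi$ and the falsity of $\Diamond\chi$ are preserved along $R$.

If $x\not\models\varphi$, optimal play wins for $\II$ from $(x,-\varphi)$.
Indeed, consider a bad optimal play, and let $X_q$ be the variable of least index occurring infinitely often.
The first $q$ entries of the signature would eventually never increase, and would decrease infinitely often, which is impossible.
If $x\models\varphi$, the same argument with signs and players exchanged gives a winning strategy for $\I$.

\end{document}
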